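# A dichotomy for rewriting ALCHI ontologies and unions of conjunctive queries into graph queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rewritings of ontology-mediated queries into graph query languages are usually obtained from syntactic restrictions on Horn ontologies. Arpasi, Bednarczyk and Ortiz, for example, rewrite instance queries under stratified $\mathcal{ELI}$ ontologies into nested two-way regular path queries (N2RPQs). We give a necessary and sufficient condition that applies to every $\mathcal{ALCHI}$ ontology, Horn or not, and every union of conjunctive queries. The target is the language of regular queries, that is, nested unions of conjunctive path queries, which may mention the individual names of the input query. Either such a rewriting exists and the data complexity is in NL, or the query has no rewriting even into linear Datalog and is hard for PTime or for $\mathrm{Mod}_p\mathrm L$, for some prime $p$. We can decide which case holds and compute the rewriting. For rewritable instance queries under $\mathcal{ELIH}^\bot$ ontologies, we also obtain an N2RPQ that is correct on all consistent ABoxes.

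## 1. Introduction

Query rewriting lets a database engine answer an ontology-mediated query (OMQ) without knowing the ontology. The classical target is first-order logic, which suffices for DL-Lite but cannot express reachability. Graph query languages offer recursion along paths with NL data complexity, so it is natural to ask exactly which OMQs they express.

Several sufficient conditions are known. Arpasi, Bednarczyk and Ortiz [1] stratify conjunction in $\mathcal{ELI}^\bot$ and rewrite instance queries into N2RPQs. Carral, Gruson and Manière [2] rewrite instance queries under positive Horn-$\mathcal{ALCHI}$ ontologies into unions of conjunctive path queries, provided that an associated automaton is stratified. Löhnert et al. [3] treat navigational queries under DL-Lite. None of these conditions is necessary, and none admits disjunction.

Exact answers are available for other targets. Lutz and Sabellek [4] show that a conjunctive query under an $\mathcal{EL}$ ontology is either rewritable into linear Datalog or PTime-hard. Their dichotomy does not cover inverse roles. For expressive description logics, first-order and monadic Datalog rewritability are decided through constraint satisfaction problems (CSPs) [5, 6].

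In this paper we answer the question for $\mathcal{ALCHI}$ and unions of conjunctive queries (UCQs), over any data signature. N2RPQs are too weak here, as they cannot detect cycles. We use their conjunctive counterpart, the *regular queries* of Reutter, Romero and Vardi [7], and allow them to mention the individual names of the input query. We prove that regular queries express every such OMQ that linear Datalog expresses, that all remaining OMQs are hard for PTime or some $\mathrm{Mod}_p\mathrm L$, and that the boundary is decidable. This removes three restrictions from the rewriting theorem of [1]: stratification, Horn ontologies and instance queries. We also determine which of the rewritable instance queries need only N2RPQs on connected ABoxes.

The positive half rests on a consistency theorem for CSPs. It implies the linear Datalog conjecture of Larose and Tesson [8], but we need more than that conjecture states, because linear recursion may carry a tuple of nodes while a path query carries one. Our induction on list sizes is inspired by the proofs for majority and near-unanimity constraints [9, 10]. The passage between UCQs and CSPs adapts constructions of Feder and Vardi [11] and Kun [12]. For the negative half we show that, on instances of bounded degree, this passage also transfers pathwidth lower bounds.

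## 2. Preliminaries

**DLs and KBs.** We use the standard syntax and semantics of $\mathcal{ALCHI}$ and of its Horn fragment $\mathcal{ELIH}^\bot$, and write $\bar r$ for the inverse of $r$. An *OMQ* $Q=(\mathcal T,\Sigma,q)$ consists of an $\mathcal{ALCHI}$-TBox, a finite set of concept and role names, and a Boolean UCQ that may contain individual names. We call these the *names* of $Q$. Answer variables are handled by substituting names for them. An *instance query* has the form $A(a)$.

An *ABox* is a finite non-empty $\Sigma$-structure containing the names, and homomorphisms between ABoxes fix the names. We write $\mathcal A\models Q$ for $(\mathcal A,\mathcal T)\models q$. The translation of OMQs into monadic disjunctive Datalog can be stated as follows.

**Fact 2.1** ([5]). From $Q$ one can compute finitely many colours and a finite set $\mathcal F$ of Boolean conjunctive queries (CQs) over $\Sigma$, the colours and the names, such that $\mathcal A\not\models Q$ if and only if the elements of $\mathcal A$ can be coloured so that no member of $\mathcal F$ holds.

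We call such coloured ABoxes *admissible*. Colourings pull back along homomorphisms, so $Q$ is preserved by homomorphisms.

**Queries.** *Regular queries* are built from atoms and equalities by finite conjunction and disjunction, existential quantification, and transitive closure of formulas with two free variables. Atoms may contain names, also under a closure. *N2RPQs* are as in [1]: a finite automaton walks from $a$ along roles and their inverses, and may test concept names and the acceptance of automata of smaller nesting depth. A *rewriting* of $Q$ is a query that holds in exactly the ABoxes $\mathcal A\models Q$.

Every N2RPQ is a regular query. Every regular query is a piecewise linear Datalog program, hence expressible in linear Datalog [13] and in NL.

The *pathwidth* of an ABox is that of its Gaifman graph with the names deleted. We say that $Q$ has *bounded pathwidth* if, for some $w$, every $\mathcal A\models Q$ receives a homomorphism from some $\mathcal O\models Q$ of pathwidth at most $w$. Unfolding derivations shows that every OMQ with a linear Datalog rewriting has bounded pathwidth (cf. [4, 14]).

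**Templates and algebras.** A *template* is a finite relational structure. An *obstruction* for it is a structure with no homomorphism to it. The template has *bounded pathwidth duality* if every obstruction receives a homomorphism from an obstruction of bounded pathwidth. Trees and forests are understood with respect to the incidence multigraph. To add a *twin* of an element $u$ is to add a new element $u'$ and all tuples obtained by replacing some occurrences of $u$ by $u'$.

The *algebra* $\mathbf B$ of a core template $B$ has the idempotent polymorphisms of $B$ as its operations. A template is *semidistributive* if the algebra of its core generates a variety omitting types 1, 2 and 5 of tame congruence theory. This is decidable, as it is characterised by ternary terms [15, Thm. 9.11]. Polynomials are term operations with some arguments fixed.

**Fact 2.2.** Let $\mathbf B$ be the algebra of a semidistributive core.

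(a) [15, Thm. 2.8, Lemma 4.17] Let $\beta$ be a maximal proper congruence of a finite algebra $\mathbf D$ in its variety. There are elements $0,1$ in different $\beta$-classes such that meet and join on $\{0,1\}$ are restrictions of polynomials, and any two elements in different $\beta$-classes are separated by a unary polynomial with range $\{0,1\}$.

(b) [16] There is a term $w$ of arity at least two such that $w(x,\dots,y,\dots,x)$ does not depend on the position of the single $y$.

An *instance* over $\mathbf B$ has finitely many variables $x$, each with a *list* $L(x)$ that is a subuniverse of $\mathbf B$, and a set of constraints whose relations are subuniverses of finite powers of $\mathbf B$. Solutions respect lists and constraints, and are closed under term operations. We allow infinitely many constraints, which is harmless since there are finitely many assignments. A structure $\mathcal X$ in the signature of $B$ gives an instance whose lists come from the unary atoms and whose solutions are the homomorphisms $\mathcal X\to B$.

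**Fact 2.3** (Kozik [17, Thm. 3.3, Sec. 5.1]). An instance with non-empty lists over the algebra of a semidistributive core has a solution if the following hold for all $x$ and $c\in L(x)$, using only tuples within the lists. At every occurrence of $x$ in a constraint, $c$ extends to a tuple of that constraint. Along every closed walk of constraints from $x$ to $x$, there are tuples that agree at the junctions and start and end with $c$.

The *Horn template* is $\{0,1\}$ with the relation $x\wedge y\to z$. A *linear template* is a non-trivial finite elementary abelian $p$-group with the relation $x+y=z$. Both also have equality and all singletons as relations. Their CSPs are hard for PTime and $\mathrm{Mod}_p\mathrm L$ respectively, and neither has bounded pathwidth duality [8, 14].

**Fact 2.4** ([8], with [14]). A core $B$ that is not semidistributive does not have bounded pathwidth duality. Moreover, there is a map $\mu$ from a subuniverse of $\mathbf B$ onto the Horn template or a linear template, under which the preimage of every relation is a subuniverse.

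We also need the random sparse structures behind the sparse incomparability lemma.

**Fact 2.5** ([11, 12]). For every finite signature and all $m,t$, there is a finite structure $E$ in which any $m$ tuples form a forest and every relation meets every product of sets of size at least $|E|/t$.

## 3. Our Condition and the Rewriting

Fix $Q$ and $\mathcal F$, and let $m\ge2$ bound the numbers of variables and atoms in the members of $\mathcal F$. The *type* of an element in a coloured ABox is the set of CQs $\varphi(x)$ with at most $m$ quantified variables that it satisfies. The variable $x$ need not occur. Those CQs in which it does not occur form the *Boolean type* of the ABox.

**Definition 3.1.** Let $\theta$ be the Boolean type of an admissible ABox. The elements of the template $B_\theta$ are the types realised in admissible ABoxes of Boolean type $\theta$. For each conjunction $\psi(x_1,\dots,x_m)$ of $\Sigma$-atoms, possibly with names and unused variables, its relation $R_\psi$ contains the tuples of types of the tuples satisfying $\psi$ in such ABoxes.

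We call $B_\theta$ *maximal* if $B_\theta\to B_{\theta'}$ implies $B_{\theta'}\to B_\theta$. We call $Q$ *semidistributive* if every maximal $B_\theta$ is semidistributive. ◀

These templates are computable. Indeed, an ABox realising a tuple of types can be restricted to that tuple, the names, and one match for each CQ in the types. Our main result is the following.

**Theorem 3.2.** For an OMQ $Q$ with an $\mathcal{ALCHI}$-TBox and a UCQ, the following are equivalent.

1. $Q$ is semidistributive.
2. $Q$ is rewritable into a regular query, which may use the names of $Q$.
3. $Q$ is rewritable into linear Datalog.
4. $Q$ has bounded pathwidth.

These conditions are decidable. If they hold, a regular query rewriting is computable and $Q$ is in NL in data complexity. Otherwise $Q$ is hard, under logspace reductions, for PTime or for $\mathrm{Mod}_p\mathrm L$ for some prime $p$. ◀

**Example 3.3.** Let $\Sigma=\{r\}$ and $\mathcal T=\{\top\sqsubseteq A\sqcup A'\}$, and let $q$ ask for an $r$-edge inside $A$ or inside $A'$. With $u=r\cup\bar r$, a rewriting is $\exists x\,u(uu)^*(x,x)$. No tree entails $q$, so the rewriting has to detect cycles.

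The TBox $\{\exists r.A\sqcap\exists s.A\sqsubseteq A,\ \exists\bar s.\exists r.A\sqsubseteq A\}$ is Horn but not stratified. Given the second axiom, the first is equivalent to $\exists r.A\sqcap\exists s.\top\sqsubseteq A$. Hence $A(a)$ has the rewriting $(\bar s\,r\cup\langle s\rangle\,r)^*A?$, where $\langle s\rangle$ tests for an $s$-successor. ◀

An N2RPQ sees only the component of $a$, so it cannot detect an inconsistency elsewhere. This proviso applies to [1] as well. We therefore consider N2RPQs that are correct on connected ABoxes; for instance queries, these are also correct on all consistent ABoxes. Say that $Q$ has *tree witnesses* if every connected $\mathcal A\models Q$ receives a homomorphism from a tree $\mathcal O\models Q$. Appendix B proves the following addition.

**Proposition 3.4.** A semidistributive OMQ with an instance query has an N2RPQ rewriting on connected ABoxes if and only if it has tree witnesses. The rewriting is then computable. Instance queries under $\mathcal{ELIH}^\bot$-TBoxes always have tree witnesses. ◀

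**From ABoxes to templates.** For an ABox $\mathcal A$, let $\mathcal A^*$ have the same elements, with $R_\psi$ holding of the tuples that satisfy $\psi$. Conversely, for a structure $I$ over the symbols $R_\psi$, let $\hat I$ be the ABox that has the elements of $I$, the names, and the atoms of $\psi(\bar v)$ for each $R_\psi(\bar v)$ in $I$. A map into $B_\theta$ determines a colouring: the names take their colours from $\theta$, and other elements from their images.

**Lemma 3.5.** (a) $\mathcal A\not\models Q$ if and only if $\mathcal A^*\to B_\theta$ for some maximal $B_\theta$.

(b) Let $I$ be a forest, and colour $\hat I$ by a homomorphism $I\to B_\theta$. Then every Boolean CQ with at most $m$ variables that holds in $\hat I$ belongs to $\theta$. ◀

*Proof.* (a) Given an admissible colouring, map each element to its type, and then map on to a maximal template. Conversely, colour $\mathcal A$ by $h\colon\mathcal A^*\to B_\theta$, and suppose that some $\varphi\in\mathcal F$ has a match. Let $\psi$ consist of the $\Sigma$-atoms of the match, with one variable for each unnamed element. As $h$ preserves $R_\psi$, these atoms occur with the same colours in an admissible ABox. This is a contradiction.

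(b) Let $D,D'$ be coloured ABoxes of Boolean type $\theta$ that share the names and at most one further element $u$, whose type is the same in both. We claim that every element keeps its type in $D\cup D'$. Given a match of a CQ at an element of $D$, take the atoms not mapped into $D$. In them, replace the variables sent to names by those names, and those sent to $u$ by $x$. The resulting CQ holds in $D'$, at $u$ if $x$ occurs. Hence it holds in $D$, and the match can be moved into $D$. The case of $D'$ is symmetric.

For each tuple and each isolated element of $I$, choose an admissible ABox witnessing its image. Adding twins changes no type, so we may assume that the witnessing elements are distinct and unnamed. Glue these ABoxes along the forest, one at a time. The result has Boolean type $\theta$ and contains the coloured $\hat I$. ∎

**The rewriting.** Let $C$ be a template whose relations have arity at most $m$. For $d\ge0$, $r\ge1$ and $R\subseteq C^r$, we define a regular query $\varphi^d_R(x_1,\dots,x_r)$. It is meant to certify that every homomorphism to $C$ sends $\bar x$ into $R$.

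**Definition 3.6.** We proceed by induction on $d$, for all $C$ and $r$ at once. The building blocks are formulas *labelled* by relations on $C$. For $d=0$ they are the atoms, labelled by their interpretations in $C$. For $d>0$ they are the following, where $R'$ has arity at most $r+2$.

- **(old)** The formula $\varphi^{d-1}_{R'}$, labelled $R'$.
- **(path)** For binary $R'$, the non-empty words $R_1\cdots R_j$ of binary relations whose composition is contained in $R'$ form a regular language. Write it using union, concatenation and $+$, and replace each letter $R_i$ by $\varphi^{d-1}_{R_i}$. The resulting binary regular query is labelled $R'$.
- **(nest)** Expand $C$ by a fresh unary symbol $P_S$ for each $S\subseteq C$. Take $\varphi^{d-1}_{R'}$ for this expansion, and replace each $P_S$ by the formula $\varphi^{d-1}_S$ for $C$. The result is labelled $R'$.

Now $\varphi^d_R$ is the disjunction of all formulas $\exists z_1\dots z_{2r+4+m}\,\chi$ with two properties. First, $\chi$ is a conjunction of building blocks and equalities over $\bar x,\bar z$. Second, replacing each building block by its label gives a definition of a subset of $R$. ◀

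For semidistributive $Q$, let $d$ be large enough for Theorem 5.2 to apply to the cores of all maximal templates. For each such core take the sentence $\exists x\,\varphi^d_\emptyset(x)$, and replace every $R_\psi$ by $\psi$. The rewriting $q'$ is the conjunction of these sentences.

## 4. Soundness

**Lemma 4.1.** If $\mathcal X\models\varphi^d_R(\bar u)$, then every homomorphism $h\colon\mathcal X\to C$ has $h(\bar u)\in R$. Consequently, $\mathcal A\models q'$ implies $\mathcal A\models Q$. ◀

*Proof.* We use induction on $d$. It suffices to show that $h$ sends the tuples satisfying a building block into its label. For atoms this is the definition of a homomorphism. For (old) it is the induction hypothesis, and for (path) we apply that hypothesis to each letter. For (nest), the hypothesis shows that $h$ remains a homomorphism when each $P_S$ is interpreted by $\varphi^{d-1}_S$. We then apply the hypothesis to the expanded template.

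If $q'$ holds in $\mathcal A$, then $\mathcal A^*$ therefore maps to no maximal template, and Lemma 3.5(a) applies. ∎

## 5. Completeness

We show that every unsolvable instance has a witness built in boundedly many rounds of gluing, and that the rewriting finds all such witnesses.

**Definition 5.1.** A *pattern* in an instance $X$ is an instance $Y$ with a map $\pi$ to the variables of $X$ that preserves lists and constraints. We say that $y$ lies *over* $\pi(y)$. A pattern of *depth* $0$ is a single variable, or a single constraint with distinct variables. A pattern of depth $d+1$ arises from disjoint patterns $Y_0,\dots,Y_j$ of depth $d$, with $j\ge0$, by one of these operations.

- **(chain)** For each $i\ge1$, identify a variable of $Y_i$ with one of $Y_{i-1}$.
- **(star)** For each $i\ge1$, identify a variable of $Y_i$ with one of $Y_0$.
- **(loop)** For $j=0$, identify two variables of $Y_0$.

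Identified variables must lie over the same variable. *Tree patterns* are those built without (loop). We call $X$ *$d$-consistent* if all its patterns of depth $d$ have solutions. ◀

A pattern of depth $d$ also has every larger depth. Depths add under *substitution*. Suppose that every constraint of $X'$ is the projection of the solution set of a depth-$d$ pattern of $X$ onto some of its variables, imposed on their images. Replacing constraints by these patterns turns a depth-$d'$ pattern of $X'$ into a depth-$(d+d')$ pattern of $X$, by induction on $d'$. Substituting tree patterns into a tree pattern gives a tree pattern.

**Theorem 5.2.** Let $\mathbf B$ be the algebra of a semidistributive core. One can compute $d$ such that every $d$-consistent instance over $\mathbf B$ has a solution.

Suppose moreover that $\mathbf B$ has a *set function*, that is, a map $f$ such that $f(\{x_1,\dots,x_j\})$ is a term operation for every $j$. Then the same holds with consistency defined by tree patterns only. ◀

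**Moving values towards a known solution.** A *triple* is $(L,b,c)$ with $L$ a subuniverse and $b,c\in L$. We think of $b$ as the value of a known solution and of $c$ as a value that we wish to extend. The triple is *trivial* if $b=c$. A binary term $g$ acts on triples by $(L,b,c)\mapsto(L,b,g(b,c))$. Let $e$ be the number of triples. The next lemma is proved in Appendix A.

**Lemma 5.3.** One can compute $N\ge2$ with the following property. Let $G$ be a proper subset of the triples that contains the trivial ones and is closed under binary terms. Then there are an $(N+1)$-ary term $\tau$ and a triple $(L^*,b^*,c^*)\notin G$ such that:

(i) $\tau(b^*,c^*,\dots,c^*)=c^*$;

(ii) $(L,b,\tau(b,c_1,\dots,c_N))\in G$ whenever $b,c_1,\dots,c_N\in L$ and at most one $c_i$ differs from $b$. ◀

A *block* consists of lists $L_0,\dots,L_r$, a subuniverse $R\subseteq L_0\times\dots\times L_r$ and a tuple $\bar b\in R$. We require that, for every $c\in L_0$ and every set $Z\subseteq\{1,\dots,r\}$ of size at most $N$, some tuple of $R$ starts with $c$ and agrees with $\bar b$ on $Z$.

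Let $G_0$ be the set of trivial triples. Put $(L,b,c)$ into $G_{j+1}$ if every block with $L_0=L$ and $b_0=b$ has a tuple $(c,c_1,\dots,c_r)$ such that $(L_i,b_i,c_i)\in G_j$ for all $i\ge1$.

**Lemma 5.4.** $G_e$ contains every triple. ◀

*Proof.* The tuple $\bar b$ shows that $G_0\subseteq G_1$. By monotonicity the sequence increases, so $G:=G_e=G_{e+1}$. Each $G_j$ is closed under binary terms, by induction: apply the term to $\bar b$ and the witnessing tuple. Suppose that $G$ is proper, and apply Lemma 5.3.

We claim that $(L,b,\tau(b,c_1,\dots,c_N))\in G$ whenever all but at most one of the triples $(L,b,c_i)$ lie in $G_j$. For $j=0$ this is (ii). For $j>0$, take a block with $L_0=L$ and $b_0=b$. For each $i$ choose a tuple $t_i$ starting with $c_i$. Unless $i$ is the exceptional index, choose it so that its other triples lie in $G_{j-1}$. By induction, the triples of $\tau(\bar b,t_1,\dots,t_N)$ at positions $1,\dots,r$ lie in $G$. Hence our triple lies in $G_{e+1}=G$.

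Now take a block with $L_0=L^*$ and $b_0=b^*$. We show by induction on $|Z|$, for $Z\subseteq\{1,\dots,r\}$, that some tuple starts with $c^*$ and has its triples at $Z$ in $G$. This is the usual near-unanimity argument. For $|Z|\le N$, use the definition of a block. Otherwise choose distinct $z_1,\dots,z_N\in Z$ and a tuple $t_i$ for each $Z\setminus\{z_i\}$. By (i) and the claim, $\tau(\bar b,t_1,\dots,t_N)$ works for $Z$.

Taking $Z=\{1,\dots,r\}$ gives $(L^*,b^*,c^*)\in G_{e+1}=G$, a contradiction. ∎

**Induction on list sizes.** We prove Theorem 5.2 by induction on the maximal list size $n$. For $n=1$, $0$-consistency suffices. Let $n\ge2$, and assume that all $k$-consistent instances with lists of size less than $n$ are solvable. The next two lemmas hold under either reading of consistency, with all patterns or with tree patterns only.

Call a variable $x$ *narrow* if some pattern of depth $N$ has a variable over $x$ that takes fewer than $n$ values in the solutions of that pattern. To *pin* a variable is to shrink its list to a singleton.

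**Lemma 5.5.** Let $X$ be $(d+k+1)$-consistent, where $d\ge N$. All its narrow variables can be pinned so that the result is $d$-consistent. ◀

*Proof.* Define an instance $X'$ on the narrow variables. For each such $x$, fix a pattern $W_x$ witnessing narrowness, and give $x$ the list of values that $W_x$ permits. For each depth-$d$ pattern of $X$, project its solution set onto its variables over narrow variables, and impose the projection on their images. Patterns without such variables are solvable already and can be ignored.

Take a depth-$k$ pattern of $X'$. Substitute for its constraints, and use one (star) operation to attach a copy of $W_x$ at each of its variables over $x$, for all narrow $x$. This gives a pattern of $X$ of depth $d+k+1$, and a solution of it solves the original pattern. So $X'$ is $k$-consistent. Its lists have size less than $n$, so it has a solution. By the definition of $X'$, pinning to this solution leaves every depth-$d$ pattern solvable. ∎

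**Lemma 5.6.** If $X$ has lists of size at most $n$ and is $(N+2e(k+1))$-consistent, then all its tree patterns, of any depth, are solvable. ◀

*Proof.* Put $X_0=X$. For $0\le i<2e$, let $H_i$ be the set of narrow variables of $X_i$, and obtain $X_{i+1}$ by Lemma 5.5. All these instances are $N$-consistent. Pinned variables are narrow, so
$$\emptyset=:H_{-1}\subseteq H_0\subseteq\dots\subseteq H_{2e-1}=:H,$$
and the pins form a single assignment $s$ on $H$. The definition of narrowness gives, for $0\le i<2e$:

(†) In a pattern of depth $N$, every list value of a variable not over $H_i$ extends to a solution that agrees with $s$ over $H_{i-1}$.

Let $Y$ be a tree pattern. If it lies entirely over $H$, then $s$ solves it, because $X_{2e}$ is $0$-consistent. Otherwise cut $Y$ at the variables not over $H$. It suffices to show that, in each piece, every list value of such a variable $y_0$ extends to a solution, for then we can solve the pieces one after another.

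So assume that each variable not over $H$ occurs in only one constraint. By $0$-consistency of $X_{2e}$, the assignment $s$ extends to a solution of $Y$, which we also call $s$. Root $Y$ at $y_0$ and write $Y_y$ for the subtree at $y$. We prove the following for $j=0,\dots,e$.

*If $y$ is not over $H_{2j-1}$ and $(L(y),s(y),c)\in G_j$, then $y\mapsto c$ extends to a solution of $Y_y$.*

For $j=0$ we have $c=s(y)$ and use $s$. For $j>0$, obtain $Y'$ from $Y_y$ by deleting everything below the variables over $H_{2j-2}$. The remaining variables over $H_{2j-2}$ are leaves. Call those over $H_{2j-3}$ *old*, and let $y_1,\dots,y_r$ be the others. Let $R$ be the projection onto $(y,y_1,\dots,y_r)$ of the solutions of $Y'$ that agree with $s$ on the old leaves. It is a subuniverse, by idempotence.

We check that $R$, with the tuple given by $s$, is a block. Fix a value at $y$ and at most $N$ of the $y_i$. The constraints on the paths from $y$ to these leaves form a tree pattern of depth $N$, as we can attach one chain at a time. By (†) with $i=2j-1$, this pattern has a solution with the chosen value at $y$ that agrees with $s$ over $H_{2j-2}$. Extend this solution downwards, one constraint at a time. The top variable of each further constraint is not over $H_{2j-2}$. So (†) with $i=2j-2$ provides an extension that agrees with $s$ on the old leaves.

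By the definition of $G_j$, some solution of $Y'$ has value $c$ at $y$, agrees with $s$ on the old leaves, and has its triples at $y_1,\dots,y_r$ in $G_{j-1}$. Continue with $s$ below the old leaves. The $y_i$ are not over $H_{2j-3}$, so the induction hypothesis continues the solution below them.

The case $j=e$ and $y=y_0$, together with Lemma 5.4, finishes the proof. ∎

*Proof of Theorem 5.2.* Suppose that all tree patterns of an instance are solvable. Let $L_\infty(x)$ consist of the values that extend to a solution from every variable over $x$ in every tree pattern. Tree patterns can be glued at such variables, so a single one permits exactly $L_\infty(x)$. Hence $L_\infty(x)$ is a non-empty subuniverse. Attaching these trees to a constraint shows that its relation, restricted to the lists $L_\infty$, projects onto each of those lists.

If $f$ is a set function, then $x\mapsto f(L_\infty(x))$ is a solution: apply $f$ coordinatewise to all tuples of each restricted relation. With Lemma 5.6, this completes the inductive step for tree patterns.

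In general, let $X$ be $(N+2e(k+1)+2)$-consistent. Let $X^\circ$ have the same variables and lists, and the solution sets of all depth-$2$ patterns of $X$ as constraints. By substitution, Lemma 5.6 applies to $X^\circ$. Single constraints and closed walks of $X$ give patterns of depth $2$. Hence $X$, with the lists $L_\infty$ of $X^\circ$, satisfies the hypotheses of Fact 2.3 and has a solution. ∎

**From patterns to formulas.** It remains to show that the rewriting detects unsolvable patterns.

**Lemma 5.7.** Let $Y$ be a depth-$d$ pattern in the instance given by a structure $\mathcal X$ and a template $C$. If all solutions of $Y$ send $y_1,\dots,y_r$ into $R$, then $\mathcal X\models\varphi^d_R(\pi(\bar y))$. Consequently, for semidistributive $Q$, $\mathcal A\models Q$ implies $\mathcal A\models q'$. ◀

*Proof.* We use induction on $d$. For $d=0$, write down the atoms of $Y$, including the unary atoms that determine its lists. For $d>0$, assign each $y_i$ to one piece containing it. To *describe* a piece, project its solution set onto the $y_i$ assigned to it and its identified variables, and take the (old) formula for that relation. It holds by induction.

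For (loop), describe the single piece, which needs arity at most $r+2$.

For (chain), describe the first piece, the last piece and the pieces assigned some $y_i$. Each run of pieces between two of these defines a composition of binary relations, and we use the (path) formula for that composition. At most $2r+4$ quantified variables occur.

For (star), describe the outer pieces assigned some $y_i$. Any other outer piece permits some set $S$ of values at its attachment point, and by induction $\varphi^{d-1}_S$ holds at the image of that point. Regard $Y_0$ as a pattern in the expansion of $\mathcal X$ used in (nest). Each of its solutions then extends to all these other pieces. So we drop them, and use the (nest) formula for the projection of $Y_0$ onto its $y_i$ and the remaining attachment points.

In each case the labels define a subset of $R$, so we have found a true disjunct of $\varphi^d_R$.

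Finally, let $\mathcal A\models Q$. By Lemma 3.5(a) and Theorem 5.2, $\mathcal A^*$ has an unsolvable depth-$d$ pattern for the core of each maximal template. Apply the first claim with $r=1$ and $R=\emptyset$. ∎

## 6. Data Complexity

In this section $Q$ is not semidistributive. Fix a maximal $B_\theta$ whose core $B\subseteq B_\theta$ is not semidistributive. Let $\mu$ be as in Fact 2.4, and let $K$ be the Horn or linear template onto which it maps.

Call an instance of $\mathrm{CSP}(K)$ *sparse* if each variable occurs in one, two or three constraints and no constraint repeats a variable. Any instance can be made sparse in logspace: give each occurrence of a variable its own copy, and join the copies by a path of equalities.

**Lower bound.** We turn a non-empty sparse instance $J$ into an ABox $\mathcal A_J$ in three steps. We use that a homomorphism to $B$ from $B$ with added twins gives twins the same image. Indeed, each choice of one copy per element yields an automorphism of the core $B$, and two permutations cannot differ in exactly one place.

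*Step 1: gadgets.* Each relation $R$ of $K$ has a *gadget*. This is a structure with distinct elements called *ports*, and with one or more disjoint copies of $B$ called *frames*, which avoid the ports. Its homomorphisms to $B$ that are the identity on the frames send the ports to exactly the tuples of $\mu^{-1}(R)$.

- If $R$ is not equality and $\mu^{-1}(R)=\{t_1,\dots,t_\ell\}$ with $\ell\ge2$, take $B^\ell$. The frame is the diagonal, and the $i$-th port is $(t_1[i],\dots,t_\ell[i])$.
- If $\mu^{-1}(R)=\{b\}$, take $B$ with a twin of $b$ as the port.
- For equality, glue these gadgets according to $\exists z\,(z=1\wedge(x\wedge z\to y)\wedge(y\wedge z\to x))$ or $\exists z\,(z=0\wedge x+z=y)$.

*Step 2: a structure of bounded degree.* Replace the constraints of $J$ by gadgets, with its variables as ports. Order all frames, and link consecutive ones by the tuples that make corresponding elements twins within those two frames. The resulting structure $I$ has bounded degree.

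A homomorphism $I\to B$ induces the same automorphism on every frame. Undoing this automorphism and applying $\mu$ solves $J$.

For the converse, fix a section $\nu$ of $\mu$. For each tuple $t$ of each relation of $K$, fix a homomorphism of its gadget that is the identity on the frames and sends the ports to $\nu(t)$. A solution of any set of constraints of $J$ now *decodes* to a homomorphism to $B$, defined on their gadgets and on all frames and links.

*Step 3: removing short cycles.* Mark the tuples of $I$ with boundedly many marks, so that intersecting tuples get different marks. This can be done in logspace. Number the edges at each vertex of the intersection graph, and group the edges by their unordered pairs of numbers. Each of the boundedly many groups has degree at most two, so its vertices can be 3-coloured by walking along it. Take the product of these colourings.

Take a fixed $E$ from Fact 2.5, with an $m$-ary relation for each mark and with $t$ at least the size of every $B_{\theta'}$. Define $I'$ on $I\times E$ as follows. For each tuple $R_\psi(\bar v)$ of $I$, and each $\bar u$ in the relation of $E$ for its mark, include $R_\psi((v_1,u_1),\dots,(v_m,u_m))$.

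The projection to $E$ is locally injective on incidence graphs, so any $m$ tuples of $I'$ form a forest. Clearly $I'\to I$. Moreover, $I'\to B_{\theta'}$ implies $I\to B_{\theta'}$: send $v$ to a most frequent value on $\{v\}\times E$, and use the property of $E$. Put $\mathcal A_J=\widehat{I'}$.

**Lemma 6.1.** $J$ is solvable if and only if $\mathcal A_J\not\models Q$. Hence $Q$ is hard for PTime or for some $\mathrm{Mod}_p\mathrm L$. ◀

*Proof.* A solution gives $I'\to I\to B_\theta$, and thus a colouring of $\mathcal A_J$. A match of $\varphi\in\mathcal F$ would use at most $m$ tuples of $I'$. Then Lemma 3.5(b) would give $\varphi\in\theta$, which is impossible.

Conversely, if $\mathcal A_J\not\models Q$, then $I'\to\mathcal A_J^*\to B_{\theta'}$ for some $\theta'$, and so $I\to B_{\theta'}$. As $I$ contains a frame, $B_\theta\to B_{\theta'}$. Maximality now gives $I\to B$, so $J$ is solvable. Hardness follows because both classes are closed under complement. ∎

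**Non-rewritability.** The same ABoxes exclude rewritings without any complexity assumption.

**Lemma 6.2.** $Q$ does not have bounded pathwidth. ◀

*Proof.* Suppose that it does, with bound $w$. Let $J$ be sparse and unsolvable. Take $\mathcal O\models Q$ of pathwidth at most $w$ with a homomorphism to $\mathcal A_J$. Merging into each name the elements sent to it preserves these properties. So we may assume that every unnamed $o$ is sent to $I'$, above some element $v(o)$ of $I$. We measure distances in the Gaifman graph of $\mathcal O$ without the names.

Let $J_o$ be a copy of the subinstance of $J$ formed by the at most three constraints whose gadgets contain $v(o)$. Form $J^\sharp$ from the disjoint union of the $J_o$ by identifying copies of the same variable in $J_o$ and $J_{o'}$ whenever $o,o'$ have distance at most $2m$. Then $J^\sharp\to J$.

*The pathwidth of $J^\sharp$ is bounded independently of $J$.* In a path decomposition of $\mathcal O$, replace each $o$ by the variables of all $J_{o'}$ with $o'$ at distance at most $m$ from $o$. These $o'$ are pairwise within distance $2m$, so they contribute at most one copy of each variable of $J$. The elements $v(o')$ lie within distance $m$ of $v(o)$ in $I$, which has bounded degree. So the new bags have bounded size. Every constraint lies in a bag. Each variable of $J^\sharp$ replaces the vertices of a connected union of balls, and hence occupies an interval of bags.

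*The instance $J^\sharp$ is unsolvable.* Suppose that it has a solution. Decode the restriction to $J_o$, and colour $o$ according to the resulting value of $v(o)$. Colour the names according to $\theta$. Since $\mathcal O\models Q$, some $\varphi\in\mathcal F$ has a match. Let $Z$ be a connected component of the unnamed elements of this match, and let $\varphi_Z$ be the Boolean CQ formed by the atoms of the match that meet $Z$.

As $|Z|\le m$, the solutions of the $J_o$ with $o\in Z$ agree on common variables of $J$. They therefore decode to a single homomorphism, which covers every tuple of $I$ containing some $v(o)$ with $o\in Z$. Choose at most $m$ tuples of $I'$ that supply the images of the $\Sigma$-atoms of $\varphi_Z$. Together with the images of the elements of $Z$, they form a forest. It maps to $B_\theta$ consistently with our colouring, so $\varphi_Z\in\theta$ by Lemma 3.5(b).

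The atoms of the match that contain only names are also in $\theta$, since every symbol used in $I$ is non-empty in $B$. So all parts of the match hold in any admissible ABox of Boolean type $\theta$. They share only names, hence $\varphi$ holds there too. This is a contradiction.

Thus every sparse obstruction for $K$ receives a homomorphism from an obstruction of bounded pathwidth. For an arbitrary obstruction, apply this to its sparse version and contract the added equalities, which does not increase pathwidth. So $K$ has bounded pathwidth duality, which is false. ∎

*Proof of Theorem 3.2.* Lemmas 4.1 and 5.7 give (1)⇒(2), effectively. The implications (2)⇒(3)⇒(4) and the NL bound were recalled in Section 2. Lemma 6.2 gives (4)⇒(1), and Lemma 6.1 gives hardness. Condition (1) is decidable because the templates are computable. ∎

## 7. Conclusions and Future Work

For $\mathcal{ALCHI}$ and UCQs, rewritability into regular queries with names coincides with rewritability into linear Datalog. It is decidable, and it fails only for OMQs that are hard for PTime or some $\mathrm{Mod}_p\mathrm L$.

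We have not optimised the construction, and our rewritings are far larger than the exponential ones that [1] obtains for stratified TBoxes. The optimal size and the exact complexity of deciding rewritability remain open. Transitive roles and number restrictions fall outside Fact 2.1 and are not covered.

## A. Appendix on Completeness

We write $\langle u,v\rangle$ for the subalgebra generated by $u$ and $v$.

**Lemma A.1.** Let $W$ be a subset of a finite algebra in the variety of $\mathbf B$, and let $u\in W$ and $v\notin W$. For every $\ell\ge1$, there is an $\ell$-ary polynomial $p$ of $\langle u,v\rangle$ such that $p(v,\dots,v)\notin W$, while $p(\bar z)\in W$ for all other $\bar z\in\{u,v\}^\ell$. ◀

*Proof.* We use induction on the size of $\mathbf D=\langle u,v\rangle$, and restrict $W$ to $D$. An *image* of a pair is its image under a unary polynomial. For $c=t(u,v)$, both $(u,c)$ and $(c,v)$ are images of $(u,v)$, under $t(u,\cdot)$ and $t(\cdot,v)$. If an image $(u',v')$ with $u'\in W$ and $v'\notin W$ generates a proper subalgebra, we apply induction and precompose. So we may assume:

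(∗) $\langle u,c\rangle=\mathbf D$ for all $c\notin W$, and $\langle c,v\rangle=\mathbf D$ for all $c\in W$.

Relate $c$ and $c'$ if $g(c)\in W\Leftrightarrow g(c')\in W$ for every unary polynomial $g$. This is a proper congruence. Extend it to a maximal one $\beta$, and take $0,1$ from Fact 2.2(a). After renaming $0$ and $1$, some unary polynomial $g$ has $g(0)\in W$ and $g(1)\notin W$. It suffices to find a unary polynomial $f$ sending $(u,v)$ to $(0,1)$, for then we can take $p=g(f(z_1)\wedge\dots\wedge f(z_\ell))$.

Suppose first that some $c\in W$ is not $\beta$-related to $u$. By (∗) we have $u\in\langle c,v\rangle$, so $(c,u)$ is an image of $(c,v)$. Hence both $(c,u)$ and $(u,c)$ are images of $(u,v)$. By Fact 2.2(a), one of them has the image $(0,1)$.

Otherwise $g(0)$ is $\beta$-related to $u$. The element $g(1)$ is not, by (∗), since $\beta$-classes are proper subalgebras by idempotence. Take $f'$ with range $\{0,1\}$ separating $u$ from $g(1)$. Then $f'(u)=f'g(0)$, because these two values are $\beta$-related. So $f'g$ permutes $\{0,1\}$, and its square fixes $0$ and $1$. We obtain successive images
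$$(u,v)\mapsto(u,g(1))\mapsto(f'g(0),f'g(1))\mapsto(0,1).\qquad∎$$

*Proof of Lemma 5.3.* Let $F$ be the finite algebra of binary term operations of $\mathbf B$, generated by the projections $x$ and $y$. It is also a monoid under $(g\cdot g')(x,y)=g(x,g'(x,y))$, with identity $y$ and zero $x$, and this monoid acts on triples. Let $W$ consist of those $g$ such that no element of $F\cdot g\cdot F$ fixes a triple outside $G$. Then $W$ is an ideal, $x\in W$ and $y\notin W$.

For a term $\tau(z_0,\dots,z_\ell)$, put $\tau^\Delta=\tau(x,y,\dots,y)$. For $i\ge1$, let $\tau^i$ result from substituting $y$ for $z_i$ and $x$ for all other variables.

*First we find $\tau$ with $\tau^\Delta\notin W$ and all $\tau^i\in W$.* Take $w$ from Fact 2.2(b), and let $o=w(y,x,\dots,x)$. Composing $w$ with itself on disjoint variables replaces $o$ by its powers, so we may assume that $o\cdot o=o$. Let $\ell\ge2$ be the arity of $w$. If $o\in W$, take $\tau=w(z_1,\dots,z_\ell)$.

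Otherwise apply Lemma A.1 in $F$ with $u=x$ and $v=o$. Write its polynomial as $p(\bar z)=t(x,o,\bar z)$ for a term $t$, and put
$$\tau=t\bigl(z_0,\ o(z_0,w(z_1,\dots,z_\ell)),\ o(z_0,z_1),\dots,o(z_0,z_\ell)\bigr).$$
Then $\tau^\Delta=p(o,\dots,o)\notin W$. Since $o\cdot o=o$, we also have $\tau^i=p(x,\dots,o,\dots,x)\in W$.

*Next we arrange (i).* Some $g\cdot\tau^\Delta\cdot g'$ fixes a triple $(L^*,b^*,c^*)\notin G$. Replace $\tau$ by
$$g\bigl(z_0,\tau(z_0,g'(z_0,z_1),\dots,g'(z_0,z_\ell))\bigr).$$
Now $\tau^\Delta$ fixes that triple, and all $\tau^i$ remain in the ideal $W$.

*Finally we arrange (ii).* Compose $\tau$ with itself along a complete $\ell$-ary tree of height $|F|$, sharing $z_0$ and using distinct variables at the leaves. This preserves (i). Each new $\tau^i$ is a product of $|F|$ elements of $W$. Two of its $|F|+1$ prefixes coincide. Repeating the factor between them shows that $\tau^i=g\cdot\varepsilon\cdot g'$ for some $g,g'\in F$ and some $\varepsilon\in W$ with $\varepsilon\cdot\varepsilon=\varepsilon$. As $\varepsilon$ fixes every triple in its image, that image lies in $G$. As $G$ is closed under $g$, the image of $\tau^i$ lies in $G$ too.

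For each of the finitely many $G$, a suitable term can be found by search. Adding dummy variables gives a common arity $N+1$. ∎

## B. Appendix on N2RPQs

We prove Proposition 3.4. Let $q=A(a)$. If an N2RPQ rewriting exists, unfolding an accepting run gives a tree witness. For the converse we produce tree obstructions of bounded pathwidth, a form of duality studied by Carvalho, Dalmau and Krokhin [18].

**A binary template.** Let $M$ consist of the types realised in models of $\mathcal T$, where a type now records the subconcepts of $\mathcal T$ and the concept names in $\Sigma\cup\{A\}$. A concept name holds of the types containing it. A role holds of the pairs of types realised by its edges. Let $M^-$ be the set of types omitting $A$. As usual [5], $\mathcal A\not\models Q$ if and only if some homomorphism $\mathcal A\to M$ sends $a$ into $M^-$.

Following [11], let $P$ be the structure on all subsets of $M$, including the empty set. A concept name holds of $S$ if it holds of all members of $S$. A role holds of $(S,S')$ if its restriction to $S\times S'$ projects onto both sets. A fresh unary symbol $\mathit{Goal}$ holds of the sets that meet $M^-$. All relations of $P$ are closed under union. So union followed by a retraction is a set function on the core of $P$.

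For an element $x$ of a structure $\mathcal X$, let $g(x)$ be the set of types that extend to a homomorphism into $M$ on every rooted $\Sigma$-tree mapping to $(\mathcal X,x)$. As in the proof of Theorem 5.2, a single tree permits exactly $g(x)$, and $g$ is a $\Sigma$-homomorphism to $P$. It is the greatest one, by induction on trees. Hence $\mathcal X\not\to P$ if and only if some element in $\mathit{Goal}$ is the image of the root of a tree that entails $A$ at its root.

For $\mathcal{ELIH}^\bot$, taking products of models shows that $M$ and its relations are closed under intersection. If $\mathcal A$ is connected and $g(a)$ meets $M^-$, then $g$ is nowhere empty, and $x\mapsto\bigcap g(x)$ shows that $\mathcal A\not\models Q$. So these OMQs have tree witnesses.

**Trees of bounded depth.** Let $Q$ be semidistributive with tree witnesses. We show that $P$ has bounded pathwidth duality. If $\mathcal X\not\to P$, then the component of some element in $\mathit{Goal}$ entails $A$ at that element, which we name $a$. Theorem 3.2 gives a preimage $\mathcal O\models Q$ of bounded pathwidth. Join its other components to $a$ by fresh paths that follow walks in $\mathcal X$. This raises the pathwidth by at most a constant. The result is connected and so has a tree witness. With $\mathit{Goal}(a)$ added, it is therefore an obstruction for $P$.

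By Fact 2.4, $P$ is semidistributive. Let $d$ come from the second part of Theorem 5.2. For every connected $\mathcal A\models Q$, the structure $\mathcal A\cup\{\mathit{Goal}(a)\}$ then has a tree pattern $Y$ of depth $d$ with $Y\not\to P$. Hence:

(‡) Some variable of $Y$ over $a$ is sent into $M^-$ by no $\Sigma$-homomorphism $Y\to M$.

**The automata.** For $k\ge1$ and $U_0\subseteq M$, the automaton $\mathfrak A^k_{U_0}$ has the subsets of $M$ as states. Its initial state is $U_0$ and its accepting state is $M$. It moves from $U$ to $U'$:

- along a possibly inverse role $s$, if every type with an $s$-successor in $U'$ lies in $U$;
- by testing a concept name $A'$, if every type in $U'$ containing $A'$ lies in $U$;
- for $k\ge2$, by testing $\mathfrak A^{k-1}_V$, if $U'\cap V\subseteq U$.

If $\mathfrak A^k_U$ accepts from $x$, then every homomorphism $\mathcal A\to M$ sends $x$ into $U$. This follows by induction on $k$ and backwards along the run.

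Let $L_0(x)$ be the set of types containing the concept names asserted of $x$. For $k\ge1$, let $L_k(x)$ be the intersection of all $U$ such that $\mathfrak A^k_U$ accepts from $x$.

Along any walk starting at $x$, each type in $L_{k+1}(x)$ extends to a walk in $M$ with values in $L_k$. To see this, let $U_i$ be the set of types from which the walk can be so continued at position $i$. By tests followed by a role step, $\mathfrak A^{k+1}_{U_0}$ passes from $U_i$ to $U_{i+1}$. At the last position it reaches $M$ by tests. Hence $L_{k+1}(x)\subseteq U_0$. In particular, $L_{k+1}(x)\subseteq L_k(x)$.

We claim that, in a tree pattern of depth $j$, each value from $L_{k+3^j}$ at one variable extends to a homomorphism with values in $L_k$. The case $j=0$ was just shown. For the step from $j$ to $j+1$, put $c=3^j$.

- For (star), solve the piece containing the variable, then the centre, then the other pieces. This lowers the index by at most $3c$.
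- For (chain), solve the piece containing the variable. Then solve the two simple paths that lead from it through all junctions on either side. Each remaining part lies in a single piece and hangs from one variable of these paths, so we solve that piece from that variable and restrict. This lowers the index by at most $2c+1\le3c$.

By the claim and (‡), $L_{3^d}(a)$ avoids $M^-$ whenever $\mathcal A$ is connected and $\mathcal A\models Q$. In that case $\mathfrak A^{3^d+1}_{M\setminus M^-}$ accepts from $a$ by tests alone. We have seen that it accepts only if $\mathcal A\models Q$, so it is the required N2RPQ. ∎
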